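# THE EXACT RISK OF STATE PRICE DENSITY ESTIMATION VIA NONPARAMETRIC MIXTURES

Claude

*Autonomous unpublished manuscript*

Yuan (2009) fitted a nonparametric mixture of log-normals to $n$ noisy call prices by least squares, and bounded the squared pricing error by $O_p(\ln^2 n/n)$. We determine the risk for every arrangement of the strikes. With normal errors of variance $s^2$, the maximal risk of this estimate and the minimax risk both equal $s^2\{d_n+O((\ln\ln n)^2)\}/n$, where $d_n$ counts the large eigenvalues of an explicit matrix. The largest possible $d_n$ is asymptotic to $\kappa\ln n$, with $\kappa$ explicit. For strikes that fill a bounded interval, we also find the minimax risk for the state price density, including its constant. Its order is $(\ln n/\ln\ln n)^5/n$ inside the interval and $(\ln n/\ln\ln n)^8/n$ on the whole of it. We show that the rate $\ln^4 n/n$ previously stated for the density is incorrect.

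*Key words and phrases.* European call options, minimax risk, nonparametric mixture, rational approximation, state price density.

**1. Introduction.** This paper asks how accurately option prices, and the risk-neutral distribution behind them, can be recovered from noisy quotes. After division by the known discount factor, a European call with strike $X$ is worth

$$C(X)=\int_0^\infty (S-X)_+f(S)\,dS,$$

so that the state price density is $f=C''$ [Breeden and Litzenberger (1978)]. We observe

$$C_i=C(X_i)+\varepsilon_i,\qquad i=1,\ldots,n,$$

and measure pricing accuracy by $\|g\|_n^2=n^{-1}\sum_i g(X_i)^2$.

Aït-Sahalia and Duarte (2003) treat this as a regression problem under shape constraints. Yuan (2009) models $f$ as a mixture of log-normals, which ensures that the fit is a density. His Theorem 3.1 shows that least squares achieves $\|\hat C-C\|_n^2=O_p(\ln^2n/n)$ for arbitrary strikes and sub-Gaussian errors. The proof rests on an entropy bound in the manner of Ghosal and van der Vaart (2001). His Theorem 3.2 states the rate $\ln^4n/n$ for the integrated squared error of $\hat f$. We know of no sharper bound, and no lower bound, for this model. Lim and Zhang (2026) obtain minimax rates from basket quotes, but over Sobolev classes, where the rates are polynomially slower.

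More is known when one samples directly from a normal location mixture. Kim (2014) gives lower bounds. Chen and Wu (2026) establish the squared Hellinger rate $\ln n/(n\ln\ln n)$ for compactly supported mixing distributions, and Wang and Li (2026) show that maximum likelihood is rate optimal for sub-Gaussian ones. The order $\ln n/(n\ln\ln n)$ also arises in estimating entire functions on an interval [Ibragimov (2001)]. These results identify rates up to constant factors, and do not describe how the risk of a regression estimate depends on an arbitrary design.

We show that least squares is minimax to within an *additive* term $O((\ln\ln n)^2/n)$, simultaneously for all designs. We then evaluate the leading term. This replaces $\ln^2n/n$ by $s^2\kappa\ln n/n$ under weaker conditions on the errors, and neither the rate nor the constant can be improved. The same analysis gives the exact risk for the density.

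The main step is to show that, whatever the strikes, very few directions in the model are close to the noise level. For this we adapt the idea of Beckermann and Townsend (2017), who bound ratios of singular values by means of rational functions. To bring it to a two-parameter mixture, we use the heat equation to move the mixing distribution onto three edges of the parameter rectangle, and construct one rational function that serves all three.

Section 2 describes the estimate and its effective dimension, Section 3 gives the risk bounds, and Section 4 concludes. The proofs are in the Appendix.

**2. Method.** Fix $M>0$ and $0<\underline\sigma<\bar\sigma<\infty$, and let $\Theta=[-M,M]\times[\underline\sigma,\bar\sigma]$. For $\theta=(\mu,\sigma)$, let $C(X;\theta)$ be the call price when $\ln S\sim N(\mu,\sigma^2)$. A probability measure $G$ on $\Theta$ determines a mixture of log-normal densities and the pricing function $\int C(\cdot\,;\theta)\,dG(\theta)$. Write $\mathcal F$ and $\mathcal C$ for the resulting classes of densities and prices. The estimate of Yuan (2009) is

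$$\hat C\in\arg\min_{C^*\in\mathcal C}\sum_{i=1}^n\{C_i-C^*(X_i)\}^2,\qquad \hat f=\hat C''. \tag{2.1}$$

Any measurable choice of minimizer may be used.

Let $\lambda_1^2\ge\cdots\ge\lambda_n^2$, with $\lambda_j\geq 0$, be the eigenvalues of the matrix

$$\Big(\int_\Theta C(X_i;\theta)\,C(X_j;\theta)\,d\theta\Big)_{i,j\le n}.$$

Define the *effective dimension*

$$d_n=\#\{j:\lambda_j\ge1\},$$

and let $\Pi$ be the orthogonal projection onto the corresponding eigenvectors. Both can be computed from the strikes before any price is seen.

Put $w_n=(\ln\ln n)^2$. If the strikes are confined to a fixed compact subset of $(0,\infty)$, every statement below also holds with $w_n=\ln\ln n/\ln\ln\ln n$, and with constants that depend on that set. The first theorem shows that the threshold in the definition of $d_n$ matters very little.

THEOREM 2.1. *For each $B>0$ there are constants $A$ and $n_0$ such that, for all $n\ge n_0$ and all strikes,*

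$$\#\{j:(\ln n)^{-B}\le\lambda_j\le(\ln n)^B\}\le Aw_n.$$

**3. Theoretical properties.** The strikes are deterministic and may change with $n$. Random strikes independent of the errors are covered by conditioning. The errors are independent, and we use the following conditions:

(a) $E\varepsilon_i=0$ and $E\varepsilon_i^2\le s^2$, where $s>0$ is fixed;

(b) $\sup_{n,i}E\exp(\beta\varepsilon_i^2)<\infty$ for some $\beta>0$.

Together these are the conditions of Yuan (2009). Call $G$ *diffuse* if it dominates a positive multiple of Lebesgue measure on $\Theta$.

THEOREM 3.1. *Assume* (a). *Each of the following holds for $n\ge n_0$, with constants $A$ and $n_0$ that do not depend on the strikes.*

(i) *For every function $C$, whether or not it belongs to $\mathcal C$,*

$$E\|\hat C-C\|_n^2\le\min_{C^*\in\mathcal C}\|C^*-C\|_n^2+\frac{s^2d_n+Aw_n}{n}.$$

*Under* (b), *for all $C\in\mathcal C$ and $t\geq0$,*

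$$P\{n\|\hat C-C\|_n^2>A(d_n+w_n+t)\}\le e^{-t}.$$

(ii) *If the errors are $N(0,s^2)$, then, with the infimum taken over all estimates,*

$$\inf_{\tilde C}\sup_{C\in\mathcal C}E\|\tilde C-C\|_n^2\ge\frac{s^2d_n-Aw_n}{n}.$$

(iii) *If* (b) *holds and the true $G$ is diffuse, then, with constants that may depend on $G$,*

$$E\|\hat C-C-\Pi\varepsilon\|_n^2\le Aw_n/n.$$

Part (iii) says that, at a diffuse $G$, the constrained fit behaves like an unbiased linear regression on $d_n$ regressors. Part (i) remains true, with the same proof, when $\mathcal C$ is replaced by a closed convex subclass. This covers the forward price constraint and degenerate rectangles $\Theta$.

We next evaluate $d_n$. Let $K(\gamma)=\int_0^{\pi/2}(1-\gamma^2\sin^2t)^{-1/2}dt$, and set

$$\kappa=\frac{K(\sqrt{1-\gamma^2})}{\pi K(\gamma)},\qquad \gamma=\underline\sigma^2/\bar\sigma^2 .$$

This constant does not involve $M$. It is about $0.56$, $0.84$ and $1.21$ for $\bar\sigma/\underline\sigma=2$, $4$ and $10$. Strikes that fill a bounded interval are described by a third condition:

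(c) the strikes lie in $[X_-,X_+]\subset(0,\infty)$, and their empirical distribution function is uniformly within $O(\ln^{-3}n)$ of a distribution function with a positive $C^2$ density $\rho_X$ on that interval.

Condition (c) holds for equally spaced strikes, and almost surely for a sample from $\rho_X$.

THEOREM 3.2. (i) *Uniformly over all strikes, $d_n\le(\kappa+o(1))\ln n$.*

(ii) *If $\ln X_i=(2i/n-1)\ln n$, then $d_n\sim\kappa\ln n$.*

(iii) *Under* (c), *$d_n\sim\ln n/\ln\ln n$.*

Thus, under (a) alone and for arbitrary strikes,

$$\sup_{C\in\mathcal C}E\|\hat C-C\|_n^2\le(\kappa+o(1))\frac{s^2\ln n}{n}, \tag{3.1}$$

and no estimate satisfies such a bound with a smaller constant. The tail bound improves as well. Under (b), the probability that $\sqrt n\|\hat C-C\|_n>t\ln n$ is at most $\exp(-t^2\ln^2n/A)$ for $t\ge1$, compared with $n^{-C_0t^2}$ in Yuan (2009).

We turn to the density, under (c). If $\Omega$ is an open interval whose closure lies in $(X_-,X_+)$, call it *interior* and put

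$$\nu=5,\qquad \Gamma=\frac1{5\pi}\int_\Omega\frac{dX}{X^5\rho_X(X)\{\ln(X/X_-)\ln(X_+/X)\}^{5/2}}.$$

If $\Omega=(X_-,X_+)$, put

$$\nu=8,\qquad \Gamma=\frac1{12\ln^4(X_+/X_-)}\Big\{\frac1{X_-^4\rho_X(X_-)}+\frac1{X_+^4\rho_X(X_+)}\Big\}.$$

In either case let

$$r_n=\frac{s^2\Gamma}{n}\Big(\frac{\ln n}{\ln\ln n}\Big)^\nu .$$

THEOREM 3.3. *Assume* (a) *and* (c), *and let every error have variance $s^2$.*

(i) *If the errors are normal, then $\inf_{\tilde f}\sup_{f\in\mathcal F}E\int_\Omega(\tilde f-f)^2\sim r_n$.*

(ii) *If* (b) *holds and $G$ is diffuse, then $E\int_\Omega(\hat f-f)^2\sim r_n$. If in addition $\Omega$ is interior, then $r_n^{-1}\int_\Omega(\hat f-f)^2\to1$ in probability.*

(iii) *If $\Omega$ is interior, then $\sup_{f\in\mathcal F}E\int_\Omega(\hat f-f)^2=O(r_n)$.*

Take uniformly sampled strikes, normal errors, $G$ uniform on $\Theta$ and an interior $\Omega$. All the hypotheses of Theorem 3.2 of Yuan (2009) hold. Yet part (ii) gives

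$$\frac{n}{\ln^4n}\int_\Omega(\hat f-f)^2\to\infty\quad\text{in probability},$$

so that theorem fails even at a fixed $f$. Its proof applies Kolmogorov's interpolation inequality on $\Omega$ in the form valid on the whole line. On a bounded interval that form is false, as a quadratic polynomial shows.

**4. Conclusions.** For pricing, least squares over log-normal mixtures is minimax up to $O((\ln\ln n)^2/n)$ for every set of strikes, and its risk can be read from the spectrum of one matrix. Recovering the density is harder than was thought, especially near the extreme strikes. Our results are asymptotic, and we have not tried to make the remainder constants small. We do not know whether $w_n$ can be replaced by a constant. For the density, least squares attains the minimax constant at each diffuse $G$. We have determined its maximal risk over $\mathcal F$ only in order of magnitude, and only on interior intervals.

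## APPENDIX

Throughout, $n$ is large, $L=\ln n$, $a=\bar\sigma^{-2}$ and $b=\underline\sigma^{-2}$. The letter $A$ denotes a constant that may change from line to line. We regard prices as functions of $x=\ln X$ and write them as $c$, $\hat c$ and $c_\theta$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to the Euclidean norm and inner product of the vectors of values at $x_i=\ln X_i$. Thus $\|g\|^2=n\|g\|_n^2$.

Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density and $\bar\Phi$ the standard normal tail function. Then

$$c_\theta=e^{\mu+\sigma^2/2}D^1_\theta-D^2_\theta,\qquad D^1_\theta=\bar\Phi\Big(\frac{x-\mu}\sigma-\sigma\Big),\quad D^2_\theta=e^x\bar\Phi\Big(\frac{x-\mu}\sigma\Big), \tag{A.1}$$

and differentiation gives

$$(\partial_\mu^2-\partial_\mu)c_\theta=(\partial_x^2-\partial_x)c_\theta=e^x\phi_\sigma(x-\mu). \tag{A.2}$$

For a bounded linear functional $\ell$ on $C^5(\Theta)$, with norm $\|\ell\|_*$, let $\mathcal K\ell(x)$ be its value at $\theta\mapsto c_\theta(x)$. A function $q$ acts by integration, so $\mathcal Kq=\int c_\theta q(\theta)\,d\theta$. The $\lambda_j$ are the singular values of $\mathcal K:L^2(\Theta)\to\mathbb R^n$. Let $S_k$ be the span of its first $k$ right singular functions. By the min–max principle, $\lambda_{k+1}\le A\sqrt n\,\delta$ if all $c_\theta$ are within $\delta$ of one $k$-dimensional space, uniformly over the strikes.

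We shall use functions of the form

$$h(x)=\sum_{j=1}^m(\xi_{0j}+\xi_{1j}x)e^{-t_jx^2/2},\qquad t_j\in[a,b]. \tag{A.3}$$

By (A.2) and its $\mu$-derivative at $\mu=0$, we have $e^xh=\mathcal K\ell$, where $\ell$ is linear in $\xi$, $\ell(1)=0$ and $\|\ell\|_*\le A\sum|\xi_{ij}|$.

LEMMA A.1. *There are a constant $A_0$, a space $\mathcal Q$ of polynomials on $\Theta$ with $\dim\mathcal Q\le AL^2$, and a linear map $\ell\mapsto q_\ell\in\mathcal Q$ such that*

$$\int q_\ell=\ell(1),\qquad\|q_\ell\|_\infty+\|q_\ell\|_2\le L^{A_0}\|\ell\|_*,\qquad\|\mathcal Kq_\ell-\mathcal K\ell\|_{C^2(\mathbb R)}\le n^{-4}\|\ell\|_*.$$

*Moreover, at most $AL^2$ of the $\lambda_j$ exceed $1/n$, and $\|q\|_\infty\le L^{A_0}\|q\|_2$ for $q\in S_{d_n}$.*

PROOF. Both $c_\theta(x)=\int(e^y-e^x)_+\phi_\sigma(y-\mu)\,dy$ and its $x$-derivative are holomorphic in $\theta$ on a fixed complex neighborhood of $\Theta$. There they are bounded by $\int e^y|\phi_\sigma(y-\mu)|\,dy\le A$ for all real $x$. By (A.2), the second $x$-derivative is bounded too.

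Let $\mathcal Q$ consist of the polynomials of degree at most $AL$ in each variable. For large $A$, truncated Chebyshev series approximate these three functions of $\theta$ to within $n^{-5}$ in $C^5(\Theta)$. The Markov and Nikolskii inequalities give $\|q\|_{C^5}\le L^A\|q\|_2$ on $\mathcal Q$. Define $q_\ell$ by $\int q_\ell q=\ell(q)$ for all $q\in\mathcal Q$. The three displayed properties follow.

If $q\perp\mathcal Q$, then $\|\mathcal Kq\|\le n^{-4}\|q\|_2$, which bounds the number of $\lambda_j>1/n$. Finally, any $q\in S_{d_n}$ equals $\sum_iv_ic_\theta(x_i)$ with $\|v\|\le\|q\|_2$. It is therefore uniformly within $n^{-4}\|q\|_2$ of a member of $\mathcal Q$, which gives the last claim. $\square$

For the next two lemmas, define

$$\Psi_0(z)=-\tfrac b2\operatorname{Re}z^2+bM|\operatorname{Re}z|,\qquad \Psi_\pm(z)=\max_{a\le t\le b}\{-\tfrac t2\operatorname{Re}(z\mp M)^2\}.$$

For $i\in\{0,+,-\}$, let $\mathcal B_i$ be the space of entire functions, real on $\mathbb R$, for which $N_i(g)=\sup_z|g(z)|e^{-\Psi_i(z)}$ is finite.

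LEMMA A.2. (i) *Let $\theta_0=(0,\underline\sigma)$. For $q\in L^2(\Theta)$,*

$$\mathcal Kq=\alpha_1D^1_{\theta_0}+\alpha_2D^2_{\theta_0}+e^x(g_0+g_++g_-),$$

*where the numbers $\alpha_1,\alpha_2$ and the real entire functions $g_i$ are linear in $q$, and $|g_i(z)|\le A\|q\|_2(1+|z|)e^{\Psi_i(z)}$.*

(ii) *For $g\in\mathcal B_i$ there is $\ell$, linear in $g$, with $\mathcal K\ell=e^xg$ and $\|\ell\|_*\le AN_i(g)$.*

PROOF. (i) In the variables $\mu$ and $v=\sigma^2$, we have $\partial_vc_\theta=\frac12\partial_\mu^2c_\theta$. Let $W$ be a Brownian motion, and stop $(\mu+W_t,v-t)$ when it reaches one of the edges $\sigma=\underline\sigma$, $\mu=M$, $\mu=-M$. Optional stopping writes $c_\theta$ as a mixture of $c_{\theta'}$ over these edges, with a mixing law that does not depend on $x$. It therefore suffices to decompose such a $c_{\theta'}$.

In (A.1), express $D^j_{\theta'}-D^j_{\theta_0}$ as the integral of a derivative along the edges. Each first derivative of $D^j_\theta$ in $\theta$ is $e^x\phi_\sigma(x-\mu)$ times an affine function of $x$ with bounded coefficients. On the three edges, $|\phi_\sigma(z-\mu)|$ is at most $Ae^{\Psi_0(z)}$, $Ae^{\Psi_+(z)}$ and $Ae^{\Psi_-(z)}$, respectively. Collecting the contributions of each edge proves (i).

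(ii) Let $T$ be a nondegenerate compact interval, and let $F$ be entire with $|F(z)|\le\max_{t\in T}|e^{-tz}|$. By the Paley–Wiener–Schwartz theorem, $F$ is the Laplace transform of a unique distribution supported in $T$. Its Fourier transform is bounded by one, so it acts on $C^2(T)$ with norm at most $A$ [Hörmander (1990), Theorems 7.3.1 and 2.3.3].

For $i=0$, apply this to $e^{bz^2/2}g(z)/N_0(g)$ with $T=[-bM,bM]$. The function $e^{-bx^2/2-tx}$ is a multiple, smooth in $t$, of $\phi_{\underline\sigma}(x+t/b)$. Now use (A.2).

For $i=\pm$, write $g(\pm M+y)=F_0(y^2/2)+yF_1(y^2/2)$. Both $F_j$ satisfy the growth bound with $T=[a,b]$, up to a factor $AN_i(g)$. For $F_1$ on $|y|\le1$, this follows from the maximum principle. The functions $e^{-ty^2/2}$ and $ye^{-ty^2/2}$ are smooth multiples of $\phi_\sigma(x-\mu)$ and its $\mu$-derivative at $\theta=(\pm M,t^{-1/2})$. Again use (A.2). At most five derivatives in $\theta$ occur. $\square$

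LEMMA A.3. *For $Y\ge2$ and $m\ge1$ there is a real rational function $\psi$ with real poles such that*

$$N_i(\psi g)\le AN_i(g)\quad\text{whenever }g\in\mathcal B_i\text{ and }\psi g\text{ is entire}. \tag{A.4}$$

*It can be chosen with degree at most $Am\ln Y$ and $|\psi|\ge(5/4)^m$ on $[-Y,Y]$. Alternatively, it can be chosen with degree $m$ and $|\psi|\ge\{\sqrt m/(AY)\}^m$ on $[-Y,Y]$. The constants depend only on $\Theta$.*

PROOF. For the second choice, apply the maximum principle to $z^{-m}g$ on $|z|\le\sqrt m$, where $|\Psi_i|\le Am$. Outside this disc use $|z|^{-m}\le m^{-m/2}$. This gives $N_i(z^{-m}g)\le(A/\sqrt m)^mN_i(g)$, so $\psi(z)=\{\sqrt m/(Az)\}^m$ works.

For the first choice, we use geometrically spaced poles, as in Newman (1964). Let

$$\psi_1(z)=\prod_{j=0}^{\lceil\log_2(Y+2)\rceil}\frac{z^2+4^j}{z^2-4^j},\qquad\psi(z)=\{\tfrac34\psi_1(z)\psi_1(z-2)\}^m.$$

On the real line every factor of $\psi_1$ has modulus at least one. If $1\le|x|\le Y+2$, a factor with $|x|\le2^j\le2|x|$ has modulus at least $5/3$. Since $\max(|x|,|x-2|)\ge1$, the lower bound on $|\psi|$ follows.

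Let $\Sigma_0$ be the imaginary axis, and let $\Sigma_\pm$ be the pair of lines of slopes $1$ and $-1$ through $\pm M$. Put $M'=M+2$. On these lines, and on their translates by $-2$, we have $\operatorname{Re}z^2\le2M'|z|$. If also $|z|\ge4M'$, then for $r>0$,

$$\Big|\frac{z^2+r}{z^2-r}\Big|^2=1+\frac{4r\operatorname{Re}z^2}{|z^2-r|^2}\le1+\frac{16M'}{|z|}\cdot\frac{r|z|^2}{|z|^4+r^2}.$$

The last fraction sums to at most $8/3$ over $r=4^j$, so $|\psi_1(z)|\le e^{22M'/|z|}$. Hence there is $r_0>M$, depending only on $M$, such that $|\psi|\le1$ on each $\Sigma_i\cap\{|z|\ge r_0\}$.

Since $\psi$ is bounded at infinity, $F=\psi g$ belongs to $\mathcal B_i$. Let $N'$ be the supremum of $|F|e^{-\Psi_i}$ on $\Sigma_i\cap\{|z|\ge r_0\}$. Then $N'\le N_i(g)$. On each sector cut out by $\Sigma_i$, the function $\Psi_i$ is the real part of a polynomial. By the Phragmén–Lindelöf principle for bounded functions, $N_i(F)$ therefore equals the supremum of $|F|e^{-\Psi_i}$ on $\Sigma_i$.

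Apply the two-constants theorem in the disc $|z|<3r_0$, slit along a segment of $\Sigma_i\cap\{r_0<|z|<2r_0\}$. It gives $|F|\le AN_i(F)^{1-\omega}(N')^\omega$ on $|z|\le r_0$, for a fixed $\omega>0$. Thus

$$N_i(F)\le\max\{N',\,AN_i(F)^{1-\omega}(N')^\omega\}.$$

It follows that $N_i(F)\le AN'$, which proves (A.4). $\square$

PROOF OF THEOREM 2.1. Let $d_+=\#\{j:\lambda_j\ge L^{-B}\}$ and $d_-=\#\{j:\lambda_j>L^B\}$. Take $Y=A\sqrt L$, with $A$ so large that $|\mathcal Kq(x)|\le\|q\|_2/n$ for $|x|>Y$ whenever $\alpha_1=\alpha_2=0$ in Lemma A.2. If the strikes lie in a fixed compact set, take instead a constant $Y\ge2$ that bounds all $|x_i|$. In either case, Lemma A.3 supplies $\psi$ of degree $O(w_n)$ with $|\psi|\ge L^{2B+A_0+2}$ on $[-Y,Y]$.

Let $S'$ consist of those $q\in S_{d_+}$ for which $\alpha_1=\alpha_2=0$ and all the functions $g_i(z)/z$ and $\psi(z)g_i(z)/z$ are entire. Its codimension in $S_{d_+}$ is at most $3\deg\psi+5$. For $q\in S'$, Lemma A.2(i) and the maximum principle give $N_i(g_i/z)\le A\|q\|_2$. By (A.4) and Lemma A.2(ii), there is $\ell$, linear in $q$, with

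$$\mathcal K\ell(x)=\frac{\psi(x)}x\,\mathcal Kq(x),\qquad\|\ell\|_*\le A\|q\|_2.$$

By continuity, $|\mathcal K\ell|\ge Y^{-1}L^{2B+A_0+2}|\mathcal Kq|$ on all of $[-Y,Y]$, including the poles. Now $\|\mathcal Kq\|\ge L^{-B}\|q\|_2$, and the strikes with $|x_i|>Y$ contribute at most $n^{-1/2}\|q\|_2$ to this norm. Lemma A.1 therefore gives

$$\|\mathcal Kq_\ell\|\ge L^{B+A_0+1}\|q\|_2,\qquad\|q_\ell\|_2\le AL^{A_0}\|q\|_2.$$

So $q\mapsto q_\ell$ is injective on $S'$, and $\|\mathcal Kq_\ell\|>L^B\|q_\ell\|_2$ for $q\neq0$. The min–max principle yields $d_-\ge\dim S'\ge d_+-Aw_n$. $\square$

PROOF OF THEOREM 3.1. Define $d_\pm$ as above with $B=A_0+4$. Let $\Pi_+$ project onto the first $d_+$ left singular vectors, and put

$$R=\sup_{c^*,c^{**}\in\mathcal C}|\langle\varepsilon-\Pi_+\varepsilon,\,c^*-c^{**}\rangle|.$$

By Lemma A.1, $c^*-c^{**}$ is within $n^{-3}$ in norm of some $\mathcal Kq$ with $q\in\mathcal Q$ and $\|q\|_2\le2L^{A_0}$. The vector $\mathcal Kq-\Pi_+\mathcal Kq$ has norm at most $2L^{-4}$, and lies in a fixed space of dimension at most $AL^2$. If $P$ projects onto that space, then

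$$R\le2L^{-4}\|P\varepsilon\|+n^{-3}\|\varepsilon\|,\qquad\text{and so}\quad ER=o(1). \tag{A.5}$$

Write $\Delta=\hat c-c$. For any $c^*=c+g\in\mathcal C$, convexity gives

$$\langle\varepsilon-\Delta,\,g-\Delta\rangle\le0. \tag{A.6}$$

Expanding this in the usual way [see, e.g., Bellec (2018)], we obtain

$$\|\Delta\|^2+\|\Delta-g\|^2\le\|g\|^2+2\langle\Pi_+\varepsilon,\Delta-g\rangle+2R. \tag{A.7}$$

(i) By (A.7),

$$\|\Delta\|^2\le\|g\|^2+\|\Pi_+\varepsilon\|^2+2R. \tag{A.8}$$

Take expectations, and use $E\|\Pi_+\varepsilon\|^2\le s^2d_+$ and Theorem 2.1. Under (b), the standard net argument shows that a projection of $\varepsilon$ of rank $k$ has squared norm at most $A(k+t)$ with probability at least $1-e^{-t}$. Applying this in (A.5) and in (A.8) with $g=0$ gives the tail bound.

(iii) Let $U=\{\mathcal Kq:q\in S_{d_-},\int q=0\}$, so that $\dim U\ge d_--1$. If $g=\mathcal Kq\in U$ and $\|g\|\le L^3$, then $\|q\|_\infty\le L^{A_0+3-B}=1/L$. As $G$ is diffuse, $G+q\,d\theta$ is a probability measure. Thus

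$$c+g\in\mathcal C\quad\text{for all }g\in U\text{ with }\|g\|\le L^3. \tag{A.9}$$

Inequality (A.7) implies $\|\Delta-\Pi_+\varepsilon\|^2\le\|g-\Pi_+\varepsilon\|^2+2R$. Let $P_U$ project onto $U$. Choose $g=P_U\varepsilon$ if its norm is at most $L^3$, and $g=0$ otherwise. Then

$$E\|g-\Pi_+\varepsilon\|^2\le s^2(d_+-d_-+1)+L^{-6}E\|P_U\varepsilon\|^4\le Aw_n.$$

Since also $E\|(\Pi_+-\Pi)\varepsilon\|^2\le Aw_n$, part (iii) follows.

(ii) Fix a diffuse $G$. We prove a bound for any space $U$ of dimension at most $AL^2$ that is normed by $\|\cdot\|$ and satisfies (A.9). Let $Q(g)$ be the squared Hilbert norm of a linear image of $g$, and consider estimating that image of the true price under squared norm loss.

Choose a basis $e_j$ of $U$ that is orthonormal for $\|\cdot\|$ and orthogonal for $Q$. The functions $c+\sum\vartheta_je_j$ with $|\vartheta_j|\le L^2/A$ belong to $\mathcal C$. In this submodel, the sufficient statistics are independent $N(\vartheta_j,s^2)$ variables. Give the $\vartheta_j$ independent squared-cosine priors on their range, each with Fisher information $O(L^{-4})$. The van Trees inequality [Gill and Levit (1995)] bounds the Bayes risk for each $\vartheta_j$ below by $(s^{-2}+AL^{-4})^{-1}$. By Bessel's inequality, the minimax risk is at least

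$$s^2(1-AL^{-4})\sum_jQ(e_j). \tag{A.10}$$

Taking $Q=\|\cdot\|^2$ and $U$ as in (iii) completes the proof. $\square$

We now prepare for Condition (c). Let $I=[x_-,x_+]$ be the range of log strikes, let $\rho(x)=e^x\rho_X(e^x)$, and let $\mathcal P_k$ be the polynomials of degree less than $k$. Integration by parts and Markov's inequality $\|p'\|_{L^2(I)}\le Ak^2\|p\|_{L^2(I)}$ give

$$\|p\|_n^2=\{1+O(1/L)\}\int_Ip^2\rho,\qquad p\in\mathcal P_k,\ k\le L. \tag{A.11}$$

Define $k_n$ by $k_n^{k_n}=n$, so that $k_n\sim\ln n/\ln\ln n$. Put $k_\pm=\lfloor k_n(1\pm A_1/\ln k_n)\rfloor$. Then

$$k_\pm^{k_\pm/2}=\sqrt n\,\exp\{\pm(A_1/2+o(1))k_n\}.$$

LEMMA A.4. *Assume* (c), *and let the constant $A_1$ be large enough.*

(i) *Every member of $\mathcal C$ is within $n^{-1/2}e^{-k_n}$ of $\mathcal P_{k_+}$ in $C^2(I)$.*

(ii) *There is a linear map $p\mapsto q_p$ on $\mathcal P_{k_-}$ with*

$$\int q_p=0,\qquad\|q_p\|_\infty\le e^{-k_n}\|p\|,\qquad\|\mathcal Kq_p-p\|_{C^2(I)}\le n^{-2}\|p\|.$$

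PROOF. (i) By (A.1), members of $\mathcal C$ are entire and bounded by $Ae^{A|z|^2}$. Cauchy's estimate on $|z|=\sqrt k$ bounds the Taylor remainder after $k$ terms by $A^kk^{-k/2}$ in $C^2(I)$. Take $k=k_+$.

(ii) Let $k=k_-$ and $\sup_I|p|=1$. By (A.11) and Nikolskii's inequality, $\|p\|\ge\sqrt n/(Ak)$. The coefficients of $p$ are at most $A^k$ in modulus. Hence the Taylor coefficients of $e^{-x}p(x)$ at zero satisfy $|\gamma_j|\le A^k/(j-k)_+!$.

In (A.3), take $m=3k$ equally spaced nodes spanning $[a,b]$, and match the first $2m$ Taylor coefficients of $h$ and $e^{-x}p$. The equations are

$$\sum_j\xi_{ij}t_j^r=(-2)^r\,r!\,\gamma_{2r+i},\qquad 0\le r<m,\quad i=0,1.$$

Since $r!\le\sqrt{(2r)!}\le2^r\sqrt{k!}\,(2r-k)_+!$, the right sides are at most $A^kk^{k/2}$ in modulus. The Lagrange polynomials of the nodes have coefficients bounded by $A^m$. Therefore $\sum|\xi_{ij}|\le A^kk^{k/2}$, which is at most $\sqrt n\,e^{-2k_n}$ for large $A_1$.

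The function $h-e^{-z}p$ vanishes to order $6k$ at zero, and is bounded by $A^kk^{k/2}$ on $|z|=\sqrt k$. By Schwarz's lemma and Cauchy's estimate,

$$\|e^xh-p\|_{C^2(I)}\le A^kk^{-5k/2}=n^{-5/2+o(1)}.$$

Write $e^xh=\mathcal K\ell$ as after (A.3), and take $q_p=q_\ell$ from Lemma A.1. $\square$

PROOF OF THEOREM 3.2. Lemma A.4 and the min–max principle give $k_-\le d_n\le k_+$ under (c), which proves (iii). For the other parts, let

$$\Xi(z)=\prod_{j=1}^m\frac{z-t_j}{z+t_j},\qquad Z_m=\min_{t_1,\ldots,t_m\in[a,b]}\ \max_{t\in[a,b]}|\Xi(t)|.$$

This is Zolotarev's problem, and $Z_m^2$ is the Zolotarev number of $[-b,-a]$ and $[a,b]$. The minimum is attained at distinct nodes, and $Z_m\sim2e^{-m/\kappa}$ [Akhiezer (1990), Sections 50–51; Beckermann and Townsend (2017), Corollary 3.2].

(i) Use the optimal nodes, and let $E_m$ be the span of the functions $e^{-t_ju}$ on $u\ge0$. Fix $\eta\in(0,1)$. Constants may now depend on $\eta$. Since $|\Xi|\le1$ in the right half-plane, the two-constants theorem gives $\delta\in(0,a/4)$, independent of $m$, such that $|\Xi(z)|\le Z_m^{1-\eta}$ within distance $2\delta$ of $[a,b]$. For such $z$, other than a node, consider

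$$\frac1{2\pi i}\int_{i\infty}^{-i\infty}\frac{\Xi(z)}{\Xi(\zeta)}\,\frac{2z}{\zeta^2-z^2}\,e^{-\zeta u}\,d\zeta .$$

By residues, this is $e^{-zu}$ plus a member of $E_m$. As $|\Xi|=1$ on the imaginary axis, $e^{-zu}$ is uniformly within $AZ_m^{1-\eta}$ of $E_m$. Cauchy's formula on $|z-(t-\delta)|=\delta$ then shows that, for $t\in[a,b]$, the function $u^je^{-(t-\delta)u}$ is within $Aj!\,\delta^{-j}Z_m^{1-\eta}$ of $E_m$.

With $t=\sigma^{-2}$ and $u=y^2/2$, the density $\phi_\sigma(y-\mu)$ is a bounded multiple of

$$e^{-\delta u}\sum_{j\ge0}\Big\{\frac{(\mu t)^{2j}}{(2j)!}+y\frac{(\mu t)^{2j+1}}{(2j+1)!}\Big\}2^ju^je^{-(t-\delta)u}.$$

The approximation errors are summable in $j$. So this density differs from a member of the $2m$-dimensional space $e^{-\delta u}(E_m+yE_m)$ by at most $AZ_m^{1-\eta}(1+|y|)e^{-\delta y^2/2}$. Integrating against $(e^y-e^x)_+\le e^y$ gives $\lambda_{2m+1}\le A\sqrt nZ_m^{1-\eta}$ for all strikes. This is less than one when $2m\ge\kappa L(1+\eta)/(1-\eta)$. Let $\eta\downarrow0$.

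(ii) Let $m=\lfloor(1-\eta)\kappa L/2\rfloor$, so that $Z_{m-1}^2=n^{-1+\eta+o(1)}$. Now choose the nodes in $[a,b]$ to maximize $\prod_{i<j}|t_i-t_j|/(t_i+t_j)$. Maximality in $t_j$ implies

$$\prod_{i\ne j}\frac{|t_j-t_i|}{t_j+t_i}\ge Z_{m-1}.$$

We use two classical facts about Müntz systems [Borwein and Erdélyi (1995), Chapters 3–4]. First, the $L^2(0,\infty)$ distance from $e^{-t_ju}$ to the span of the other exponentials is $(2t_j)^{-1/2}$ times this product. Second, the orthonormalized exponentials have squared values $2t_j$ at zero. By translation, the latter gives $\sup_{u\geq 0} F^2\le2bm\int_0^\infty F^2$ for every $F$ in their span.

Take $h$ as in (A.3) with $\max|\xi_{ij}|=1$, and write $h(x)=F_0(x^2/2)+xF_1(x^2/2)$. By the first fact, $\int_0^\infty F_i^2\ge Z_{m-1}^2/(2b)$ for some $i$. By the second, at most half of this integral comes from $u<1/(4bm)$. The part from $u>Y^2/2$ is at most $n^{-2}$ if $Y=A\sqrt L$ with $A$ large. Hence

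$$\int_{-Y}^Ye^{2x}h^2\,dx\ge2e^{-2Y}\int_0^{Y^2/2}\{(2u)^{-1/2}F_0^2+(2u)^{1/2}F_1^2\}\,du\ge n^{-1+\eta-o(1)}.$$

The derivative of $e^xh$ is bounded by $Am$, and the log strikes have spacing $2L/n$. Comparison with the step function through the sampled values gives $\|e^xh\|\ge n^{\eta/2-o(1)}$. Since $e^xh=\mathcal K\ell$ with $\|\ell\|_*\le Am$, Lemma A.1 and the min–max principle give $\lambda_{2m}>1$. Thus $d_n\ge2m$, and we let $\eta\downarrow0$. $\square$

For the density, let $J=\ln\Omega$ and

$$Q(g)=\int_Je^{-3x}(g''-g')^2dx,\qquad\text{so that}\quad\int_\Omega(\hat f-f)^2=Q(\Delta).$$

Let $T_k$ be the trace of $Q$ on $\mathcal P_k$ relative to $\|\cdot\|_n$, that is, the sum of $Q$ over an orthonormal basis.

LEMMA A.5. *Under* (c), *$T_{k_\pm}\sim\Gamma k_n^\nu$ and $T_{k_+}-T_{k_-}=O(k_n^\nu/\ln k_n)$. If $\Omega$ is interior, then $Q(p)\le Ak_n^4\|p\|_n^2$ on $\mathcal P_{k_+}$.*

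PROOF. By (A.11), we may compute traces relative to $L^2(\rho)$, at the cost of a factor $1+O(1/L)$. Let $\chi_j$ be the orthonormal Legendre polynomials on $I$, and let $V(x)=(x-x_-)(x_+-x)$. We use the following standard facts [Szegő (1975)]: $(V\chi_j')'=-j(j+1)\chi_j$; the measures $\chi_j^2\,dx$ converge weakly to $dx/(\pi\sqrt V)$; and

$$\int_IV^r(p^{(r)})^2\le k^{2r}\int_Ip^2,\qquad p\in\mathcal P_k,\quad r=1,2.$$

The last inequality proves the final claim of the lemma.

For interior $J$, the same facts give $\chi_j'=O(j)$ and $\chi_j''=-j^2\chi_j/V+O(j)$ in $L^2(J)$. So, for a fixed smooth positive function $v$,

$$Q(v\chi_j)\sim\frac{j^4}\pi\int_Je^{-3x}v^2V^{-5/2}dx. \tag{A.12}$$

On the whole interval, integration by parts and the endpoint values of the Legendre derivatives give

$$\int_I(\chi_j'')^2=\big[\chi_j''\chi_j'-\chi_j'''\chi_j\big]_{x_-}^{x_+}\sim\frac{4j^7}{3|I|^4}.$$

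The integrand is symmetric about the midpoint, and has mass $O(j^4)$ on interior intervals. Its mass therefore concentrates equally at the two ends. Since $\|\chi_j'\|_{L^2(I)}=O(j^2)$, we obtain in this case

$$Q(v\chi_j)\sim\frac{2j^7}{3|I|^4}\{e^{-3x_-}v(x_-)^2+e^{-3x_+}v(x_+)^2\}. \tag{A.13}$$

Given $\eta>0$, choose positive functions $v_1,v_2$ with $|v_i^2\rho-1|\le\eta$ on $I$, such that $v_1$ and $1/v_2$ are polynomials, of degree at most $r$, say. Then

$$v_1\mathcal P_{k-r}\subset\mathcal P_k\subset v_2\mathcal P_{k+r}.$$

The functions $v_i\chi_j$ are orthonormal for the weight $v_i^{-2}$, and traces increase with the space. Summing (A.12) or (A.13) over $j$ and letting $\eta\downarrow0$ gives $T_{k_\pm}\sim\Gamma k_n^\nu$.

Finally, let $p_j$ be the orthonormal polynomials for $\rho$. For $i<j$ and any $p\in\mathcal P_{j-i}$,

$$\int_I p_j\chi_i=\int_I p_j\chi_i(1/\rho-p)\rho .$$

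By Jackson's theorem this is $O((j-i)^{-2})$. Expanding $p_j$ in the $\chi_i$ and using the triangle inequality for $Q^{1/2}$, we get $Q(p_j)\le Aj^{\nu-1}$. Summation over $k_-\le j<k_+$ bounds $T_{k_+}-T_{k_-}$. $\square$

PROOF OF THEOREM 3.3. Let $P_\pm$ send a vector to its least squares fit in $\mathcal P_{k_\pm}$. We repeatedly use the fact that the largest eigenvalue of a nonnegative quadratic form is at most its trace. By Lemmas A.4(i) and A.5,

$$\sup_{c^*\in\mathcal C}Q(c^*-P_+c^*)=o(1/n),\qquad EQ(P_\pm\varepsilon)=s^2T_{k_\pm}/n\sim r_n. \tag{A.14}$$

(i) By (A.14), the second strike derivative of the regression fit in $\mathcal P_{k_+}$ has maximal risk $(1+o(1))r_n$. For the lower bound, fix a diffuse $G$ and let $U=\{\mathcal Kq_p:p\in\mathcal P_{k_-}\}$. By Lemma A.4(ii), $U$ satisfies (A.9), and the trace of $Q$ on $U$ relative to $\|\cdot\|$ is $(1+o(1))T_{k_-}/n$. Apply (A.10).

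(iii) By (A.14) and Lemma A.5, $Q(\Delta)\le Ak_n^4\|\Delta\|_n^2+o(1/n)$. Apply Theorems 3.1(i) and 3.2(iii).

(ii) Write

$$P_+\Delta-P_-\varepsilon=P_-(\Delta-\varepsilon)+(P_+-P_-)\Pi\varepsilon+(P_+-P_-)(\Delta-\Pi\varepsilon).$$

We show that $EQ$ is $o(r_n)$ for each term on the right.

For the first term, use (A.6) with $g=\mathcal Kq_p$, and maximize over $p\in\mathcal P_{k_-}$ with $\|p\|\le L^3$. These $g$ are admissible by Lemma A.4(ii). Since $\|\varepsilon-\Delta\|\le\|\varepsilon\|$, we get

$$\|P_-(\varepsilon-\Delta)\|\le L^{-3}\langle\varepsilon,\Delta\rangle+n^{-3/2}\|\varepsilon\|.$$

By (A.6) and (A.8) with $g=0$,

$$0\le\langle\varepsilon,\Delta\rangle\le\|\Pi_+\varepsilon\|\,\|\Delta\|+R\le\|\Pi_+\varepsilon\|^2+2R.$$

Under (b), the right side has second moment $O(L^4)$. Hence $E\|P_-(\varepsilon-\Delta)\|^2\to0$, and the first term contributes $o(T_{k_-}/n)$.

The second term contributes at most $s^2(T_{k_+}-T_{k_-})/n=o(r_n)$.

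By Theorem 3.1(iii), the third term contributes at most

$$Aw_n(T_{k_+}-T_{k_-})/n=O(r_nw_n/\ln k_n).$$

The strikes lie in a fixed compact set, so we may take $w_n=\ln\ln n/\ln\ln\ln n=o(\ln k_n)$.

Together with (A.14), these bounds give $EQ(\Delta-P_-\varepsilon)=o(r_n)$, and hence $EQ(\Delta)\sim r_n$.

If $\Omega$ is interior, $Q(P_-\varepsilon)$ is a quadratic form in $\varepsilon$ with trace $O(k_n^5/n)$ and largest eigenvalue $O(k_n^4/n)$. The errors are independent with bounded fourth moments, so its variance is $O(k_n^9/n^2)=o(r_n^2)$. Therefore $Q(\Delta)/r_n\to1$ in probability. $\square$

## REFERENCES

AÏT-SAHALIA, Y. and DUARTE, J. (2003). Nonparametric option pricing under shape restrictions. *J. Econometrics* **116** 9–47.

AKHIEZER, N. I. (1990). *Elements of the Theory of Elliptic Functions*. Amer. Math. Soc., Providence, RI.

BECKERMANN, B. and TOWNSEND, A. (2017). On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.* **38** 1227–1248.

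BELLEC, P. C. (2018). Sharp oracle inequalities for least squares estimators in shape restricted regression. *Ann. Statist.* **46** 745–780.

BORWEIN, P. and ERDÉLYI, T. (1995). *Polynomials and Polynomial Inequalities*. Springer, New York.

BREEDEN, D. T. and LITZENBERGER, R. H. (1978). Prices of state-contingent claims implicit in option prices. *J. Business* **51** 621–651.

CHEN, J. and WU, Y. (2026). Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

GHOSAL, S. and VAN DER VAART, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* **29** 1233–1263.

GILL, R. D. and LEVIT, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

HÖRMANDER, L. (1990). *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer, Berlin.

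IBRAGIMOV, I. (2001). Estimation of analytic functions. In *State of the Art in Probability and Statistics* 359–383. IMS, Beachwood, OH.

KIM, A. K. H. (2014). Minimax bounds for estimation of normal mixtures. *Bernoulli* **20** 1802–1818.

LIM, T. and ZHANG, Y. (2026). Random basket quotes: Minimax distributional recovery and price estimation. arXiv:2611.41688.

NEWMAN, D. J. (1964). Rational approximation to $|x|$. *Michigan Math. J.* **11** 11–14.

SZEGŐ, G. (1975). *Orthogonal Polynomials*, 4th ed. Amer. Math. Soc., Providence, RI.

WANG, X. and LI, Z. (2026). Sharp Hellinger risk of the multivariate Gaussian NPMLE. arXiv:2611.31728.

YUAN, M. (2009). State price density estimation via nonparametric mixtures. *Ann. Appl. Stat.* **3** 963–984.
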